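# The Source Covariance in MEG/EEG Is Identifiable, and Empirical Bayes Recovers It at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinitely many current distributions produce the same MEG and EEG, so source imaging depends on a prior. Empirical Bayesian methods try to learn this prior from the sensor covariance, but their guarantees cover finitely many dipoles or assume an identifiability condition on the lead-field matrix. This paper derives identifiability from the physics. In a realistic head, recordings from arbitrarily small MEG and EEG patches determine the entire $3\times3$ covariance map of spatially uncorrelated sources, however deep or extended. EEG alone suffices when there is one hyperparameter per location, and MEG alone determines the tangential covariance in a spherical head. Diffuse activity remains identifiable under unknown sensor noise and unknown correlated activity of any finite rank. With $n$ samples and on the order of $(\log n)^2$ sensors, every stationary point of the empirical Bayesian cost is, with high probability, within transport distance $O(1/\log n)$ of the true map. No estimator has a better worst-case rate, even with arbitrarily many noiseless sensors. No sparsity or smoothness of the source power is assumed.

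## I. Introduction

Magnetoencephalography (MEG) and electroencephalography (EEG) record the magnetic fields and scalp potentials produced by neural currents. With $d_b$ sensors and $n$ time points, the recordings obey

$$B=LS+\mathcal E, \tag{1}$$

where $L$ is the lead-field, $S$ contains the sources, and $\mathcal E$ is noise. It has been known since Helmholtz that many currents are silent, so that even complete, noiseless measurements do not determine $S$ [8]. Uniqueness holds only within special classes, such as finite sums of dipoles [3].

Wipf and Nagarajan [24] showed that a wide range of Bayesian remedies amount to estimating a source covariance from prescribed components. Their empirical Bayesian procedure, $\gamma$-MAP, chooses this covariance by marginal likelihood. The approach raises a basic question: can the prior be learned from measurements that do not determine the sources? They obtain zero localization bias for one dipole or several uncorrelated ones, and they expect the global minimum to be unique for reasonable lead-fields. They leave complex configurations open and caution that learning the noise may destroy identifiability.

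Later work treats dipoles of unknown orientation [25] and more sources than sensors [4], [13], [19]. It uses a finite dictionary whose relevant rank or isometry properties are assumed, or are verified for random or designed matrices. Continuous distributions of uncorrelated dipoles are an established model of spontaneous brain activity [9]. Uniqueness and stability for such random sources are known for acoustic [10], [11], [18] and electromagnetic [14], [23] waves at positive frequency. MEG and EEG are governed instead by a static system inside an insulated conductor, where the answer turns out to depend on the modality. The closest static results are Calderón's completeness theorem [5] and the description of its failure for matrix-valued unknowns [6], [21].

Here we answer the question affirmatively for physical lead-fields and determine the attainable resolution as a function of $n$. Section II sets up the model. Section III establishes identifiability and examines correlated sources. Section IV gives matching upper and lower rates for $\gamma$-MAP, and Section V discusses consequences and limitations. The proofs are in the appendices.

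## II. Covariance Component Models in a Physical Head

### A. The Model

The head is a bounded Lipschitz domain $\Omega\subset\mathbb R^3$ with connected exterior. Its conductivity $\sigma$ is a known symmetric matrix field, bounded and uniformly positive definite. A primary current $J$ generates a potential $u$, with zero flux through $\partial\Omega$, and a magnetic field $H$:

$$\nabla\cdot(\sigma\nabla u)=\nabla\cdot J,\qquad H=\nabla\times\big[G*(J-1_\Omega\,\sigma\nabla u)\big],\qquad G(x)=\frac1{4\pi|x|}. \tag{2}$$

A *patch* is the image of the closed unit square under a real-analytic embedding. It may be arbitrarily small. Electrodes lie on a patch of $\partial\Omega$ and read $u$, normalized to vanish at a reference point of that patch. Magnetometers lie on a patch of a sphere $|y|=R$ enclosing $\overline\Omega$ and read the radial component of $H$. An array is *$h$-dense*, for $0<h\le1$, if on each patch in use every open axis-parallel parameter square of side $h$ contains a sensor. On the order of $h^{-2}$ sensors suffice for this.

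Sources lie in a compact set $K\subset\Omega$. We make two assumptions.

- **(A1)** $K$ has an open neighborhood $U$, with $\overline U\subset\Omega$, on which $\sigma$ is a scalar constant $\sigma_0$. The set $U\setminus K$ is connected.
- **(A2)** Near the electrode patch, $\partial\Omega$ and $\sigma$ are real-analytic. Some path runs from this patch through $\Omega\setminus K$ to $U\setminus K$, and $\sigma$ is real-analytic near the path except at finitely many transversal crossings of analytic interfaces. At the patch and at these interfaces, each one-sided restriction of $\sigma$ extends analytically across.

The set $K$ may be a solid region of the brain or an open-edged cortical sheet of any thickness. Assumption (A2) holds for piecewise constant concentric spheres and for tetrahedral models with one conductivity tensor per element. Anisotropic skull and white matter are therefore allowed.

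The reading at sensor $z$ is $\int\ell_z\cdot dJ$, where the lead-field $\ell_z$ is smooth on $U$. Its components are harmonic. Indeed, for $Y\in C_c^\infty(U;\mathbb R^3)$, the current $\Delta Y$ produces $u=\sigma_0^{-1}\nabla\cdot Y$ and $H=-\nabla\times Y$, and so is silent. Similarly, compactly supported gradients and curls produce no scalp potential. Electrode lead-fields are therefore locally gradients of harmonic functions.

A *covariance map* is a finite measure $\Gamma$ on $K$ whose values are real positive semidefinite $3\times3$ matrices. Its trace is the distribution of source power. Spatially uncorrelated sources with map $\Gamma$, together with independent noise of covariance $\Sigma_\epsilon$, have sensor covariance

$$\Sigma_b=\Sigma_\epsilon+\big[Q_\Gamma(\ell_i,\ell_j)\big]_{i,j},\qquad Q_\Gamma(E,E')\triangleq\int E^T\,d\Gamma\,E'. \tag{3}$$

The dipolar model of [24] is the case $\Gamma=\sum_i\gamma_i\,q_iq_i^T\delta_{x_i}$.

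For a symmetric matrix measure $F$, let $\|F\|$ be its total variation with respect to the Frobenius norm $|\cdot|$. We measure localization error by the transport norm

$$\|F\|_*\triangleq\sup\Big\{\int\operatorname{trace}[\Phi\,dF]:\ |\Phi|\le1,\ \operatorname{Lip}(\Phi)\le1\Big\}. \tag{4}$$

Displacing a dipole of unit power by a small distance $r$ gives error $r$. Constants $c,C>0$ may change from line to line. They depend only on the head, $K$, the patches, and the setting chosen in Section II-C.

### B. Estimation

With a flat hyperprior, $\gamma$-MAP minimizes

$$\mathcal L=\operatorname{trace}\big[C_b\Sigma_b^{-1}\big]+\log\det\Sigma_b,\qquad C_b=n^{-1}BB^T. \tag{5}$$

We let $(\Gamma,\Sigma_\epsilon)$ range over any convex set $\mathcal M$ in which $\Sigma_\epsilon$ is positive definite and has fixed off-diagonal entries. Thus the dictionary may be finite or continuous, and the noise variances may be known or learned.

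A point of $\mathcal M$ is *stationary* if the directional derivative of $\mathcal L$ toward every other point of $\mathcal M$ is nonnegative. All local minima are stationary.

### C. Selections for the Covariance Components

We consider three settings, each with its own class of *admissible* maps.

1) *Combined.* Both patches are used, and every covariance map is admissible. This corresponds to learning a full orientation covariance at each location, as in [25].

2) *EEG.* Only electrodes are used. A smooth positive semidefinite field $\Lambda(x)$ of trace one is fixed on $\mathbb R^3$. The admissible maps are $\Lambda(x)\gamma(dx)$ with $\gamma\ge0$. This includes isotropic sources and any smooth orientation constraint.

3) *MEG.* Only magnetometers are used. The head is a ball centered at the origin, $\sigma$ is scalar and radial, and $0\notin K$. Radial dipoles are then silent [20], so the admissible maps are the tangential ones, satisfying $\Gamma(dx)\,x=0$.

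## III. Identifiability of the Source Covariance

### A. Uncorrelated Sources

The central result is that the cross-covariances of distinct sensors determine the map.

**Theorem 1:** In any of the three settings, let $\Gamma,\Gamma'$ be admissible with $\|\Gamma-\Gamma'\|\le1$. Suppose that

$$|Q_\Gamma(\ell_i,\ell_j)-Q_{\Gamma'}(\ell_i,\ell_j)|\le\varepsilon\le1$$

for all distinct sensors $i,j$ of an $h$-dense array. Then

$$\|\Gamma-\Gamma'\|_*\le C\Big(h+\frac1{\log(e/\varepsilon)}\Big). \tag{6}$$

In particular, two admissible maps with the same sensor covariance on the patches are equal.

The proof is in Appendices A and B, and its mechanism is tomographic. Fix a unit vector $\nu$, and let $w$ be a complex coordinate on the plane perpendicular to it. Combinations of electrode lead-fields approximate the gradients of the powers $w^j$. Their covariances give the projection along $\nu$ of the transverse power $\operatorname{trace}\Gamma-\nu^T\Gamma\nu$. This step is a form of Calderón's argument [5]. Adding magnetometers makes the fields $w^j\nu$ available, and these supply the missing components.

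The restriction to one hyperparameter per location in the EEG setting cannot simply be dropped. For a smooth field $Y$ compactly supported in a ball inside $K$, put

$$F=\nabla Y+\nabla Y^T-(\nabla\cdot Y)I. \tag{7}$$

For harmonic $v,v'$, integration by parts gives

$$Q_F(\nabla v,\nabla v')=-\int Y\cdot(\Delta v\,\nabla v'+\Delta v'\,\nabla v)=0.$$

This is the known kernel of the linearized anisotropic Calderón problem [6], [21]. Adding a small multiple of $F$ to uniform isotropic activity leaves every EEG covariance unchanged, yet it alters the power by a multiple of $\nabla\cdot Y$. So with free orientation covariances, EEG does not determine even the power. Theorem 1 shows that either MEG or any smooth prescribed $\Lambda$ removes the ambiguity.

### B. Correlated Sources and Unknown Interference

Suppose that finitely many coherent networks or artifacts are added to the activity above and are uncorrelated with it. Whatever their spatial extent and mutual correlations, they contribute a covariance of finite rank. Independent sensor noise changes only the diagonal. Neither can imitate diffuse activity.

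**Theorem 2:** In any of the three settings, let $\Gamma,\Gamma'$ be admissible. Suppose there are continuous functions $p_s,q_s$ on the patches such that

$$Q_\Gamma(\ell_z,\ell_{z'})-Q_{\Gamma'}(\ell_z,\ell_{z'})=\sum_{s=1}^rp_s(z)q_s(z')\qquad\text{for all }z\ne z'.$$

Then $\Gamma-\Gamma'$ is supported on at most $r$ points. In particular, maps without point masses are identifiable under unknown interference of any finite rank.

Correlation between neighboring locations need not have finite rank. To describe it, let the source covariance be a finite matrix measure $M$ on $K\times K$. The sensor covariance is then $\iint\ell_z(x)^TM(dx,dy)\,\ell_{z'}(y)$. Let $\Gamma_M$ be the image of $M$ under $(x,y)\mapsto(x+y)/2$. For uncorrelated sources this is the covariance map.

**Theorem 3:** In the combined setting, let $M,M'$ be source covariances supported in $\{|x-y|\le\delta\}$ that produce the same sensor covariance on the patches. Then for every $x_0$ and every $s>0$,

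$$\Big|\int e^{-|x-x_0|^2/2s^2}\,d(\Gamma_M-\Gamma_{M'})\Big|\le C\,\frac\delta s\,\|M-M'\|,$$

where $C$ is an absolute constant.

This bound depends neither on depth nor on the head. Both theorems are proved in Appendix C.

## IV. Analysis of $\gamma$-MAP

### A. Localization Error at Stationary Points

Because (5) is not convex, identifiability alone does not exclude poor local minima. The next result does.

**Theorem 4:** In any of the three settings, suppose all maps in $\mathcal M$ are admissible. Let $(\Gamma_0,\Sigma_{\epsilon,0})\in\mathcal M$ have total power and noise variances at most one, and let $\Sigma_0$ be its sensor covariance. Suppose the array is $h$-dense with $h\le c$, and

$$\big|\Sigma_0^{-1/2}C_b\Sigma_0^{-1/2}-I\big|\le\eta\le c.$$

Then every stationary point satisfies $\|\hat\Gamma-\Gamma_0\|_*\le C\big(h+1/\log(1/\eta)\big)$.

In particular, let the columns of $B$ be independent $\mathcal N(0,\Sigma_0)$ vectors, with $n\ge Cd_b^2$. With probability at least $1-2d_b/\sqrt n$, every stationary point satisfies

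$$\|\hat\Gamma-\Gamma_0\|_*\le C\Big(h+\frac1{\log(n/d_b^2)}\Big). \tag{8}$$

Taking $h\asymp1/\log n$ and $d_b\asymp(\log n)^2$ gives error $O(1/\log n)$. The constants do not depend on $\mathcal M$, so refining the dictionary carries no penalty. The deterministic statement also covers non-Gaussian or dependent samples and small model errors.

The proof, in Appendix D, shows that stationarity forces $\hat\Sigma_b$ to be close to $\Sigma_0$ and then applies Theorem 1. The first step is a quantitative form of the unimodality observed in [24]. See [26] for related large-sample results.

### B. Limits on Resolution

The logarithmic rate is intrinsic to the measurements.

**Theorem 5:** Suppose $K$ contains a ball. Take any array of $d_b$ sensors, any noise covariance (including zero), and any estimator based on $n\ge2$ independent Gaussian samples. There is an isotropic map $\Gamma_0$, with total power one and density at most $C$, such that

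$$\Pr\Big[\|\hat\Gamma-\Gamma_0\|_*\ge c\Big(\frac1{\log n}+d_b^{-2/3}\Big)\Big]\ge\frac14. \tag{9}$$

In the MEG setting the same holds with $\Gamma_0$ replaced by its tangential part.

Hence $\gamma$-MAP over all admissible maps attains the minimax rate in $n$ in the combined setting, the MEG setting, and the isotropic EEG setting. The proof in Appendix D uses oscillating perturbations, as do instability results for Calderón's problem [1], [17]. Here the perturbation is masked by the surrounding brain activity, which is why noiseless sensors do not help.

## V. Discussion

The non-uniqueness of MEG/EEG currents does not extend to the covariance of uncorrelated currents. The main consequences are as follows:

- Empirical Bayes can learn an arbitrary distribution of source power, including its depth and extent. The quantity recovered is $\Gamma$. Individual currents remain ambiguous.
- The choice of covariance components matters. Free orientation covariances are identifiable from combined recordings, but not from EEG alone.
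- Learning a separate noise variance for each sensor preserves both identifiability and the rate.
- In the worst case, reaching localization error $r$ requires $\exp(\Theta(1/r))$ samples.

Several questions remain open. MEG alone is treated only in a spherical head. The best dependence on the number of sensors lies between $d_b^{-1/2}$ and $d_b^{-2/3}$. Theorems 2 and 3 concern identifiability and do not assert that $\gamma$-MAP is consistent under those correlations. Finally, the head model is assumed known, and the constants are not explicit.

## Appendix A: From Sensor Readings to Test Fields

A *frame* is an orthonormal pair $k,\nu\in\mathbb R^3$. Put

$$\mu=\nu\times k,\qquad \omega=k+i\mu,\qquad w(x)=\omega\cdot x.$$

The *test fields of index* $j\ge0$ are $w^ja$. Here $a\in\{\omega,\nu\}$ in the combined setting, $a=\omega$ in the EEG setting, and $a=x\times\omega$ in the MEG setting. Replacing $\nu$ by $-\nu$ conjugates $\omega$ and $w$. Thus the conjugate of a test field is again one, up to sign.

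**Lemma 1:** There is $\theta\in(0,1]$ with the following property. Let $J$ be a complex vector measure on $K$ with $\|J\|\le1$ whose readings on an $h$-dense array have modulus at most $\varepsilon$. Put $\tau=\min\{1,\varepsilon+e^{-1/h}\}$. Then every test field $E$ of index $j$ satisfies

$$\Big|\int E\cdot dJ\Big|\le C^{j+1}\tau^\theta.$$

*Proof.* Call a quantity *small* if it is bounded by $C\tau^\theta$ for some fixed $C,\theta>0$. The lemma is trivial when $\tau$ is bounded below, so we may assume that $\tau$ and $h$ are below fixed constants.

Fix $\chi\in C_c^\infty(U)$ equal to one near $K$. The function $u+\sigma_0^{-1}\chi\,\nabla\cdot(G*J)$ solves a Neumann problem with a uniformly bounded smooth right-hand side. Hence $u$ is uniformly bounded in $H^1$ away from $K$, and as a distribution of fixed order near $K$.

We use three standard facts.

- **(F1)** *Two-constants theorem* (see [12]). Let functions on a connected real-analytic manifold extend holomorphically, with uniform bounds, to a fixed complex neighborhood of each point. If they are small on a fixed nonempty open set, they are small on a fixed complex neighborhood of any given compact set.
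- **(F2)** *Analytic regularity* [7]. Where the coefficients and surfaces are analytic, a solution of $\nabla\cdot(\sigma\nabla u)=0$ extends holomorphically to a fixed complex neighborhood, with a bound by its local $H^1$ norm. This holds at interior points, at a zero-flux boundary, and from each side of an interface.
- **(F3)** *Linear Cauchy–Kovalevskaya theorem.* Consider an analytic solution of an analytic linear elliptic equation near a point of an analytic surface. On a fixed neighborhood of that point, it is bounded by a constant times the supremum of its Cauchy data on a given complex neighborhood in the surface.

*Step 1: From the array to the patch.* Madych and Nelson [16, Lemma 1] give an absolute constant $\kappa>1$ with the following property. Divide a square into $q^2$ congruent cells, where $q\ge\kappa(N+1)$, and choose a point in each cell. Then a polynomial of degree at most $N$ is bounded on the square by $\kappa^{N+1}$ times its maximum modulus at those points.

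The reading $f$, as a function of the patch parameter, has a uniformly bounded holomorphic extension. This follows from (F2) for electrodes, and from harmonicity of $H$ outside $\overline\Omega$ for magnetometers. On a sufficiently small fixed square, its Taylor polynomial of degree $N$ has error at most $C(2\kappa)^{-N}$. On that square, therefore,

$$|f|\le C(\kappa^N\varepsilon+2^{-N})\qquad\text{whenever }(N+1)h\le c.$$

Since $\varepsilon\le\tau$ and $\log(1/\tau)\le1/h$, we may take $N=\lfloor c'\log(1/\tau)\rfloor$ with $c'$ small. Thus $f$ is small on the square. By (F1), $u$ is small on the electrode patch, and the radial component of $H$ is small on the whole sphere $|y|=R$, whenever the respective sensors are used.

*Step 2: The MEG setting.* Volume currents do not contribute to the radial field [20], so $\ell_y(x)=-R^{-1}x\times\nabla_xG(y-x)$. For a homogeneous harmonic polynomial $v$ of degree $l$,

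$$\int_{|y|=R}G(y-x)v(y)\,dS(y)=\frac{R\,v(x)}{2l+1}.$$

Hence $x\times\nabla v=-(2l+1)\int\ell_y\,v(y)\,dS(y)$. Taking $v=w^{j+1}/(j+1)$ proves the lemma in this setting. The remaining steps concern the other two.

*Step 3: The potential.* On the electrode patch, $u$ is small and its flux vanishes. By (F1)–(F3), $u$ is small near the start of the path in (A2). Facts (F1) and (F2) carry smallness along the path up to the first interface. The potential and the normal current are continuous there, so the Cauchy data on the far side are small, and (F3) applies again. After finitely many crossings we reach $U\setminus K$. Since this set is connected, $u$ and $\nabla u$ are small on each of its compact subsets.

*Step 4: The magnetic field in the combined setting.* For $|y|>R$ we have $H=\nabla\psi$, with $\psi$ harmonic and vanishing at infinity. The function $\phi(y)=y\cdot H(y)$ is also harmonic and vanishes at infinity. By the maximum principle, $|\phi(y)|\le(R/|y|)\max_{|y'|=R}|\phi(y')|$. Since $\psi(y)=-\int_1^\infty\phi(ty)\,dt/t$, the field $H$ is small on a fixed ball outside the sphere.

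Join this ball to the start of the path through the exterior of the head. By Step 3, there is a fixed bounded connected open set $W$ on which $1_\Omega\sigma\nabla u$ is uniformly small, which contains the ball and $\operatorname{supp}\nabla\chi$, and whose closure misses $K$. Put

$$H_1=-\nabla\times\big[G*(1_{W\cap\Omega}\,\sigma\nabla u)\big].$$

This field is small because $\nabla G$ is locally integrable. The difference $H-H_1$ is harmonic on $W$, uniformly bounded in $L^2(W)$, and small on the ball. By (F1) it is small on $\operatorname{supp}\nabla\chi$, and therefore so is $H$.

*Step 5: Reciprocity.* Since $\omega\cdot\omega=\omega\cdot\nu=0$, each test field is harmonic and divergence-free. So $\nabla\times E=\nabla p$ for a polynomial $p$ with $p(0)=0$. On $U$ we have $J=\nabla\times H+\sigma_0\nabla u$ and $\nabla\cdot H=0$. Pairing with $\chi E$ gives

$$\int E\cdot dJ=\int\big[(\nabla\chi\times E-p\nabla\chi)\cdot H-\sigma_0\,u\,E\cdot\nabla\chi\big]\,dx.$$

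In the EEG setting, $E=\nabla v$ with $v=w^{j+1}/(j+1)$. Pairing $\nabla\cdot J=\sigma_0\Delta u$ with $\chi v$ gives instead

$$\int E\cdot dJ=-\sigma_0\int u\,(2\nabla\chi\cdot\nabla v+v\Delta\chi)\,dx.$$

Both integrands are supported on $\operatorname{supp}\nabla\chi$, where $E$, $p$, and $v$ are bounded by $C^{j+1}$. Steps 3 and 4 finish the proof. ∎

## Appendix B: From Test Fields to the Covariance Map

**Lemma 2:** Let $F$ be a difference of admissible maps with $\|F\|\le1$, and let $0\le t\le1$. Suppose that $|Q_F(E,\overline{E'})|\le C^{j+j'+1}t$ for all test fields $E,E'$ of indices $j,j'$ that share a frame. Then $\|F\|_*\le C/\log(e/t)$. In particular, $F=0$ if $t=0$.

*Proof.* In the MEG setting, let $A(x)$ be the matrix of $a\mapsto x\times a$ and put $F^\sharp=A^TFA$. Otherwise put $F^\sharp=F$. Define the homogeneous matrix polynomials

$$g_d(k)=\int(k\cdot x)^d\,dF^\sharp(x).$$

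*Step 1: Moments.* For a frame, $k\cdot x=(w+\bar w)/2$. The binomial theorem gives

$$|a^Tg_d(k)\,\overline{a'}|\le C^{d+1}t. \tag{10}$$

This holds for $a=a'=\omega$ in every setting, and for all $a,a'\in\{\omega,\nu\}$ in the combined setting.

Fix a unit vector $k$ and a complex symmetric matrix $g$, and let $\nu$ vary. The values $\nu^Tg\nu$ determine the block of $g$ on $k^\perp$. The values $\omega^Tg\nu$, taken for $\nu$ and $-\nu$, determine $k^Tg\nu$. Finally, $\omega^Tg\bar\omega=k^Tgk+\mu^Tg\mu$ determines $k^Tgk$. Hence

$$|g|\le C\max_{\nu,\ a,a'\in\{\omega,\nu\}}|a^Tg\,\overline{a'}|. \tag{11}$$

In the combined setting it follows that

$$|g_d(k)|\le C^{d+1}t\qquad(|k|=1). \tag{12}$$

For the other settings define

$$V(k)g\triangleq|k|^2g-k(gk)^T-(gk)k^T+(k^Tgk)I.$$

For unit $k$, this symmetric matrix annihilates $k$, and $\mu^T(V(k)g)\mu=\omega^Tg\bar\omega$. So (10) gives

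$$|V(k)g_d(k)|\le C^{d+1}t\qquad(|k|=1). \tag{13}$$

*Step 2: The bound (12) also holds in the MEG setting.* Since $F^\sharp(dx)\,x=0$, the rows of $g_d$ are divergence-free in $k$. Put $b=g_dk/|k|^2$, which is homogeneous of degree $d-1$, and put $P=V(k)g_d/|k|^2$. Then

$$g_d=kb^T+bk^T-(k\cdot b)I+P. \tag{14}$$

The entries of $V(k)g_d$ are homogeneous polynomials of degree $d+2$. By (13) and Markov's polynomial inequality, $P$ and its first derivatives are at most $C^{d+1}t$ on the unit sphere. Taking the divergence of (14) gives

$$(d+2+\mathcal S)b=-\nabla\cdot P,\qquad(\mathcal Sb)_i\triangleq\sum_j(k_i\partial_j-k_j\partial_i)b_j.$$

The operator $\mathcal S$ acts on fields on the sphere. The vector spherical harmonics, which form an orthogonal basis of such fields, diagonalize it. For a homogeneous harmonic polynomial $p$ of degree $l$, direct differentiation gives:

| Field | Spherical degree of its components | Eigenvalue of $\mathcal S$ |
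|---|---|---|
| $\nabla p$ | $l-1$ | $-(l-1)$ |
| $k\times\nabla p$ | $l$ | $1$ |
| $\nabla(p/\lvert k\rvert^{2l+1})$ | $l+1$ | $l+2$ |

On the sphere, $b$ is a polynomial of degree at most $d+1$. Its expansion therefore involves only eigenvalues at least $-(d+1)$, and so $\|b\|_{L^2}\le\|\nabla\cdot P\|_{L^2}$. For spherical polynomials of this degree, $\sup|b|\le C(d+2)\|b\|_{L^2}$. Now (14) gives (12).

*Step 3: From moments to the transport norm.* Write $\widetilde F$ for the Fourier transform, so that $\widetilde{F^\sharp}(\xi)=\sum_d(-i)^dg_d(\xi)/d!$. In the combined and MEG settings let $T=F^\sharp$ and $m=0$. In the EEG setting let $T=V(-i\nabla)F$ and $m=2$. By (12) or (13),

$$|\widetilde T(\xi)|\le Cte^{C|\xi|}.$$

Let $\mathcal B^s$ be the Besov space $B^s_{1,1}$. Its norm is $\sum_{j\ge0}2^{js}\|T_j\|_{L^1}$, where $T_j$ are the Littlewood–Paley pieces. We use the following standard properties [22]:

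- Multiplication by $C_c^\infty$ functions is bounded on $\mathcal B^s$.
- Classical pseudodifferential operators of order $r$ map $\mathcal B^s$ locally into $\mathcal B^{s-r}$.
- The embedding $\mathcal B^s\subset\mathcal B^{s-1}$ is compact for distributions supported in $K$.

Moreover $\|F\|_*\le C\|F\|_{\mathcal B^{-1}}$, because the pieces of a bounded Lipschitz function are $O(2^{-j})$.

Let $T^\rho$ be a smooth Fourier truncation of $T$ at frequency $\rho\ge1$. Since $\|T_j\|_{L^1}\le C2^{jm}$, we have $\|T-T^\rho\|_{\mathcal B^{-1-m}}\le C/\rho$. Also $\|\chi T^\rho\|_{L^1}\le Ct\rho^3e^{C\rho}$. Write $T=\chi T^\rho+\chi(T-T^\rho)$ and choose $\rho=\max\{1,c\log(e/t)\}$. This yields

$$\|T\|_{\mathcal B^{-1-m}}\le C/\log(e/t). \tag{15}$$

The combined setting follows. So does the MEG setting, because there $F=|x|^{-4}AF^\sharp A^T$ and $0\notin K$.

*Step 4: The EEG setting.* Write $F=\Lambda f$ with $f$ a signed measure, and put $\mathcal Pf=V(-i\nabla)(\Lambda f)$. The principal symbol $V(k)\Lambda(x)$ does not vanish for any unit $k$. Otherwise $k^T\Lambda k+\mu^T\Lambda\mu=0$ for all unit $\mu\perp k$, and positivity would force $\Lambda(x)=0$. So $\mathcal P$ is overdetermined elliptic. A left parametrix gives

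$$\|f\|_{\mathcal B^{-1}}\le C\big(\|\mathcal Pf\|_{\mathcal B^{-3}}+\|f\|_{\mathcal B^{-2}}\big) \tag{16}$$

for $f\in\mathcal B^{-1}$ supported in $K$.

We claim that $\mathcal P$ is injective on this space. If $\mathcal Pf=0$, then $f$ is smooth by ellipticity, and $V(\xi)\widetilde F(\xi)=0$. In an orthonormal basis beginning with $\xi/|\xi|$, the diagonal of $\widetilde F(\xi)$ therefore has the form $(\alpha,-\alpha,-\alpha)$. Hence $|\widetilde F|^2\ge3|\operatorname{trace}\widetilde F|^2$. By Plancherel's theorem and $|\Lambda|\le\operatorname{trace}\Lambda=1$,

$$3\int|f|^2\le\int|f|^2|\Lambda|^2\le\int|f|^2,$$

so $f=0$. Injectivity and the compact embedding remove the last term of (16). Then (15) completes the proof. ∎

*Proof of Theorem 1.* We may assume $h\le1/3$. A chessboard coloring of parameter cells of side $h$ yields two disjoint $3h$-dense subarrays. Put $F=\Gamma-\Gamma'$ and $\tau=\min\{1,\varepsilon+e^{-1/(3h)}\}$.

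For a sensor $i$ of the first subarray, the current $F\ell_i$ has norm at most $C$. Its readings on the second subarray are at most $\varepsilon$. Lemma 1 gives $|Q_F(E,\ell_i)|\le C^{j+1}\tau^\theta$ for each test field $E$ of index $j$.

These numbers are the readings on the first subarray of the current $FE$, whose norm is at most $C^{j+1}$. A second application of Lemma 1 gives

$$|Q_F(E,\overline{E'})|\le C^{j+j'+1}\tau^{\theta^2}.$$

Lemma 2 now yields (6). For uniqueness, rescale the maps and let $\varepsilon,h\to0$. ∎

## Appendix C: Correlated Sources

By Lemma 1, a measure that annihilates all lead-fields on the patches annihilates all test fields. By the Hahn–Banach theorem, each test field is therefore a uniform limit on $K$ of linear combinations of lead-fields.

*Proof of Theorem 2.* We use Luecking's theorem [15]: if a compactly supported complex measure $\lambda$ on $\mathbb C$ has a moment matrix $[\int w^j\bar w^l\,d\lambda]_{j,l\ge0}$ of rank at most $r$, then $\lambda$ is supported on at most $r$ points. The idea of applying it to planar projections comes from [2].

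Put $F=\Gamma-\Gamma'$. By continuity the hypothesis also holds for $z=z'$. So $Q_F$ has rank at most $r$ on the closed span of the lead-fields. Fix a frame and test fields $a,a'$ of index zero. Let $\lambda$ be the image of the scalar measure $a^TF\,\overline{a'}$ under $x\mapsto w(x)$. Its moments are $Q_F(w^ja,\overline{w^la'})$, so $\lambda$ is supported on at most $r$ points.

Split $F=F_c+F_p$ into its atomless and purely atomic parts. Distinct lines meet in at most one point, so the variation of $F_c$ gives positive mass to only countably many lines. The fibers of $w$ are the lines parallel to $\nu$. Hence, for $\nu$ outside a countable set, the contribution of $F_c$ to $\lambda$ is atomless. The contribution of $F_p$ is purely atomic, so that of $F_c$ must vanish.

Thus $Q_{F_c}(w^ja,\overline{w^la'})=0$ for these frames, and by continuity for all frames. Since $F_c$ is a difference of admissible maps, Lemma 2 gives $F_c=0$.

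Finally, take $a=a'=\omega$, or $x\times\omega$ in the MEG setting. An atom of $F$ at $x$ contributes the weight $\operatorname{trace}g-\nu^Tg\nu$, where $g=F^\sharp(\{x\})\ne0$. For almost every $\nu$, all these weights are nonzero and $w$ separates the atoms. So there are at most $r$ atoms. ∎

*Proof of Theorem 3.* Put $F=\Gamma_M-\Gamma_{M'}$. It is symmetric because a covariance satisfies $M(dx,dy)=M(dy,dx)^T$.

For $t\ge0$ and $a,a'\in\{\omega,\nu\}$, the fields $e^{-itw/2}a$ and $e^{-it\bar w/2}\overline{a'}$ lie in the closed span of the lead-fields. Therefore

$$\iint e^{-itk\cdot(x+y)/2}\,e^{t\mu\cdot(x-y)/2}\,a^T(M-M')(dx,dy)\,\overline{a'}=0.$$

If $t\delta\le1$, the second exponential differs from one by at most $t\delta$ on the support. Then (11) gives

$$|\widetilde F(tk)|\le Ct\delta\,\|M-M'\|.$$

For $t\delta>1$ the same bound is trivial. Integrating against the Fourier transform of the Gaussian window proves the theorem. ∎

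## Appendix D: Upper and Lower Bounds on the Localization Error

*Proof of Theorem 4.* We may assume $\eta\le1/5$, so that $C_b$ is invertible. Let $\hat\Sigma_b$ be the sensor covariance at a stationary point, and put

$$\Theta=C_b^{-1/2}\Sigma_0C_b^{-1/2},\qquad D=C_b^{1/2}\hat\Sigma_b^{-1}C_b^{1/2}-I.$$

The eigenvalues of $\Theta$ are the reciprocals of those of $\Sigma_0^{-1/2}C_b\Sigma_0^{-1/2}$. Hence $|\Theta-I|\le\eta'\triangleq5\eta/4\le1/4$. Stationarity in the direction of $(\Gamma_0,\Sigma_{\epsilon,0})$ reads

$$0\le\operatorname{trace}\big[(\hat\Sigma_b^{-1}-\hat\Sigma_b^{-1}C_b\hat\Sigma_b^{-1})(\Sigma_0-\hat\Sigma_b)\big]=\operatorname{trace}[(I-\Theta)D]-\operatorname{trace}[\Theta D^2].$$

So $\frac34|D|^2\le\eta'|D|$, which gives $|D|\le4\eta'/3\le1/3$. Consequently

$$\big|C_b^{-1/2}(\hat\Sigma_b-\Sigma_0)C_b^{-1/2}\big|=|(I+D)^{-1}-\Theta|\le3\eta'.$$

The diagonal of $C_b$ is bounded by $C$, so every entry of $\hat\Sigma_b-\Sigma_0$ has modulus at most $C\eta$. The off-diagonal entries are $Q_F(\ell_i,\ell_j)$, where $F=\hat\Gamma-\Gamma_0$.

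Let $m=\max\{1,\|F\|\}$. Applying Theorem 1 to $\hat\Gamma/m$ and $\Gamma_0/m$ gives

$$\|F\|_*\le m\beta,\qquad\beta=C\big(h+1/\log(1/\eta)\big).$$

It remains to bound $m$. By positivity,

$$\|F\|\le\operatorname{trace}\hat\Gamma(K)+\operatorname{trace}\Gamma_0(K)\le2+\sqrt3\,\|F\|_*.$$

For small $h$ and $\eta$ we have $\sqrt3\beta\le1/2$, and then $m\le4$. This proves the deterministic statement.

For Gaussian samples,

$$\mathbb E\,\big|\Sigma_0^{-1/2}C_b\Sigma_0^{-1/2}-I\big|^2=\frac{d_b(d_b+1)}n.$$

By Markov's inequality, we may take $\eta=(d_b^2/n)^{1/4}$ with probability at least $1-2d_b/\sqrt n$. ∎

*Proof of Theorem 5.* Fix a ball $\mathcal D\subset K$ of radius at most one, and a cube inside the concentric ball of half that radius. Let $f$ be supported in the cube, with $|f|\le1/2$ and $\int f=0$. Put

$$\Gamma_\pm=\frac{(1\pm f)\,1_{\mathcal D}}{3\operatorname{vol}(\mathcal D)}\,I\,dx.$$

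In both constructions below, $f$ is constant on each box of a partition of the cube. On each box let $\varphi$ be $\operatorname{sign}f$ times the distance to the boundary of the box, and let $\varphi=0$ outside the cube. Then $\varphi$ is 1-Lipschitz and bounded by one, so

$$\|\Gamma_+-\Gamma_-\|_*\ge c\int f\varphi. \tag{17}$$

If the two data distributions are within total variation $1/2$, any estimator errs by at least $\frac12\|\Gamma_+-\Gamma_-\|_*$ with probability at least $1/4$ under one of them. It suffices to obtain the two terms of (9) separately.

*Dependence on $n$.* Let $t\in[-1,1]$ be the rescaled first coordinate of the cube. Take $f=\frac12\operatorname{sign}U_{2N}(t)$, where $U_{2N}$ is the Chebyshev polynomial of the second kind. Classically, this sign function is orthogonal to all polynomials of degree below $2N$. It divides the cube into $2N+1$ slabs, and a slab of width $s$ contributes at least $cs^2$ to $\int f\varphi$. By the Cauchy–Schwarz inequality, $\int f\varphi\ge c/N$.

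Let $\mathcal H\subset L^2(\mathcal D;\mathbb R^3)$ be the space of fields with harmonic components. Let $T$ be the compression to $\mathcal H$ of multiplication by $f$. If $\Pi$ projects onto harmonic polynomial fields of degree below $N$, then $\Pi T\Pi=0$.

The homogeneous harmonic fields of degree $l$ form a space of dimension $3(2l+1)$. Each has the fraction $2^{-2l-3}$ of its squared norm in the half-radius ball. Writing $T=(I-\Pi)T+\Pi T(I-\Pi)$, we obtain the Hilbert–Schmidt bound

$$\|T\|_{\rm HS}^2\le\sum_{l\ge N}3(2l+1)2^{-2l-3}\le C2^{-N}.$$

All lead-fields belong to $\mathcal H$. Let $T'$ be the compression of $T$ to their span. Under $\Gamma_\pm$, each data column is a fixed linear image of an $\mathcal N(0,I\pm T')$ vector, plus independent noise. The operator norm of $T'$ is at most $1/2$. So the Kullback–Leibler divergence between the two samples is at most

$$Cn\|T'\|_{\rm HS}^2\le Cn2^{-N}.$$

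Choose $N=\lceil\log_2n+C'\rceil$ with $C'$ large. Pinsker's inequality makes the total variation at most $1/2$, which gives the term $c/\log n$.

*Dependence on $d_b$.* Divide the cube into $q^3$ congruent cells, where $q=\lceil(2d_b^2)^{1/3}\rceil$. Let $f_s$ equal $1/2$ on one half of cell $s$ and $-1/2$ on the other half. Put $f=\sum_st_sf_s$ with $|t_s|\le1$.

Equality of the two sensor covariances imposes at most $d_b^2$ homogeneous linear equations on $(t_s)$. An extreme point of the resulting polytope has at least $q^3-d_b^2\ge q^3/2$ coordinates equal to $\pm1$. Each such cell contributes at least $cq^{-4}$ to $\int f\varphi$. Hence $\int f\varphi\ge c/q$, while the data distributions are identical. This gives the term $cd_b^{-2/3}$.

In the MEG setting, passing to tangential parts leaves the data unchanged and multiplies the power by $2/3$. So (17) and both conclusions still hold. ∎
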